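# A New Upper Bound and the Capacity Scaling of the Gaussian Parallel Relay Channel with Bandwidth Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the symmetric Gaussian parallel relay channel with $M$ relays and $\rho$ uses of the first hop per use of the second. For fixed powers, the Combined Amplify-and-Decode Forward (CADF) scheme achieves about $\frac12\min(\rho,1)\ln M$, while the cut-set bound allows $\frac12\min(\rho,2)\ln M$. We close this gap with a new upper bound that holds for arbitrary codebooks and relay functions. For fixed $\rho$ and any source power, CADF is within $O(\sqrt{\ln M\ln\ln M})$ of capacity whenever the power of each relay lies between $1/M$ and a constant. For every $\rho>1$ there are powers at which the cut-set bound is asymptotically $\rho$ times the capacity. We also add a lattice layer to CADF. When the powers are powers of $M$, the two bounds give the capacity pre-log in an explicit region, which includes cases where CADF is strictly suboptimal. For total relay power at least one, they determine exactly when CADF attains the pre-log.

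## I. Introduction

### A. Motivation

A large set of relays offers an array gain: $M$ noisy observations of one symbol are worth about $\frac12\ln M$ more than a single observation. Amplify-and-Forward (AF) collects this gain because the second hop adds the observations in the air. However, AF collects it only once per use of the second hop.

Suppose the first hop has $\rho>1$ times the bandwidth of the second. The relays then hold $\rho$ array gains per use of the second hop, and their beamforming gain $M^2$ leaves room to deliver two. Whether any scheme can deliver more than one decides the leading term of the capacity. We answer this question.

### B. History

The parallel relay channel is due to Schein and Gallager [1]. With equal bandwidths, its dependence on $M$ is well understood. Gastpar and Vetterli [2] proved that AF is asymptotically optimal in certain regimes. Niesen and Diggavi [3] found the capacity of the symmetric channel within 1.8 bits for all $M$, by evaluating the cut-set bound over all cuts.

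Kochman, Khina, Erez and Zamir [4] introduced bandwidth mismatch and the Rematch-and-Forward (RF) scheme. Changiz Rezaei, Oveis Gharan and Khandani [5] improved on RF with CADF, which superimposes a Decode-and-Forward (DF) message on an AF message. Both schemes collect at most one array gain per use of the second hop. The general approximations in [6] and [7] have gaps of order $M$ and $\ln M$, so they do not determine the coefficient of $\ln M$.

Bounds below the cut-set bound are known for primitive relay and diamond channels, in which one or two relays have noiseless links to the destination [8]–[10].

### C. Contributions and Relation to Previous Works

Our main result is Theorem 1. For $\rho>1$, it implies that no scheme improves on CADF by more than the capacity of *one* relay-to-destination link, up to $o(\ln M)$, provided the total relay power is at least one. This gives the capacity scaling at fixed powers (Theorem 2). We then show that the extra term can be achieved in a range of parameters (Theorems 3 and 4). To our knowledge, the scaling at fixed powers was not known for any $\rho>1$.

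The converse shows that the coherent part of the sum of the relay signals can be rich only if the noise in that sum is equally rich. The difficulty is that the block length tends to infinity before $M$ does, so the sum need not be close to Gaussian. The main new tool is an entropy bound for such sums (Lemma 3), proved by coupling one Gaussian vector to each summand in turn.

The proof uses several known tools:

- Borell's reverse hypercontractivity [11], which Liu and Özgür [9] applied to relay converses.
- Talagrand's inequality [12], including an information-constrained form as in [13].
- Pisier's interpolation device [14].
- The entropic Ruzsa inequality [15].
- The relations between information and estimation [16], [17]. See [18] for related links between estimation error and optimal transport.

Adding lattice points in the air is the idea behind compute-and-forward [19].

Section II gives the model and Section III the results. Section IV compares the bounds, and Section V concludes. The two long proofs are in the appendices.

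### D. Notation

Rates are in nats, $C(x)\triangleq\frac12\ln(1+x)$, and $x^+\triangleq\max(x,0)$. The Euclidean, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\|\cdot\|_2$ for the root mean square, and $\operatorname{avg}$ for the average over the relays.

## II. The System Model

A code of length $n$ maps the message to $X\in\mathbb R^{\lfloor\rho n\rfloor}$. Relay $m$ observes $Y_m$ and transmits an arbitrary function $X_m=f_m(Y_m)\in\mathbb R^n$. The two hops are

$$Y_m=X+Z_m\quad(m=1,\dots,M),\qquad Y_{MAC}=\sum_{m=1}^M X_m+Z_{MAC}. \tag{1}$$

The noises are independent standard Gaussian vectors. The power constraints are $E|X|^2\le\lfloor\rho n\rfloor P_s$ and $E|X_m|^2\le nP_r$. Let $C_s$ be the capacity per use of the second hop, and put

$$p\triangleq\min(P_s,1).$$

The cuts at the two hops give

$$C_s\le\min\left(\rho C(MP_s),\,C(M^2P_r)\right). \tag{2}$$

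## III. The Bandwidth Mismatch Case

### A. The Upper Bound

**Theorem 1** *There is an absolute constant $c$ such that, for all $M\ge3$ and all $\rho,P_s,P_r>0$,*

$$C_s\le\rho C(P_s)+C(Mp)+C(P_r)+c\left(\sqrt{\ln M\ln\ln M}+\rho\ln\ln M\right). \tag{3}$$

*Proof:* See Appendix A. ■

In (3), the array gain $C(Mp)$ is not multiplied by $\rho$.

### B. The CADF Scheme

In band $l$, let $x_l\in[0,P_s]$ and $y_l\in[0,P_r]$ be the AF powers at the source and at the relays. By [5, Theorem 1], CADF achieves

$$\begin{aligned}R_{CADF}=\max\min\Bigg(&\rho C(P_s)+\sum_l\alpha_l\left[C\left(\frac{M^2x_ly_l}{My_l+x_l+1}\right)-C(x_l)\right],\\ &\sum_l\alpha_lC\left(\frac{M^2(P_rx_l+P_r-y_l)}{My_l+x_l+1}\right)+\Big(1-\sum_l\alpha_l\Big)C(M^2P_r)\Bigg),\end{aligned} \tag{4}$$

where $\alpha_l\ge0$ and $\sum_l\alpha_l\le\min(\rho,1)$.

**Proposition 1** *If $MP_r\ge1$, then $R_0-\frac12\ln10\le R_{CADF}\le R_0$, where*

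$$R_0=\min\left(\rho C(P_s)+\min(\rho,1)C(Mp),\ C(M^2P_r)\right).$$

*Proof:* The bracket in (4) is at most $C(Mx_l)-C(x_l)\le C(Mp)$, and the second line is at most $C(M^2P_r)$. For the lower bound, use one band with $\alpha=\min(\rho,1)$, $x=p$ and $y=1/(2M)$. The bracket is then at least $C(Mp/5)-\frac12\ln2$, and the second line is at least $C(M^2P_r/5)$. ■

**Theorem 2** *Let $MP_r\ge1$. If $\rho\le1$, then $C_s-R_{CADF}\le\frac12\ln10$. If $\rho>1$, then, uniformly in the powers,*

$$C_s-R_{CADF}\le C(P_r)+O\left(\sqrt{\ln M\ln\ln M}+\rho\ln\ln M\right).$$

*In particular, for fixed $\rho,P_s,P_r>0$,*

$$C_s=\tfrac12\min(\rho,1)\ln M+O\left(\sqrt{\ln M\ln\ln M}\right).$$

*Proof:* For $\rho\le1$, compare Proposition 1 with (2), using $C(MP_s)\le C(P_s)+C(Mp)$. For $\rho>1$, compare it with (3) and the second term of (2). ■

**Remark 1** In the half-duplex scenario of [5], the two hops share a fixed total bandwidth, and the rate is $C_s/(1+\rho)$. Fix the powers per unit of bandwidth. Then (2), (3) and Proposition 1 give

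$$\sup_\rho \frac{C_s}{1+\rho}=\tfrac14\ln M+o(\ln M).$$

An equal split attains this. The bound (2) would instead suggest $\frac13\ln M$, at $\rho=2$.

### C. Adding a Lattice Layer

Let $P_s=M^a$ and $P_r=M^b$, with $a>-1$ and $b\ge-1$. The *pre-log* of a rate is the limit of its ratio to $\frac12\ln M$. For $\rho>1$, put

$$s\triangleq\min(1,1+a),\qquad q\triangleq\min(\rho-1,1).$$

By Proposition 1, CADF has pre-log

$$d_{CADF}=\min(\rho a^++s,\ 2+b).$$

By (2) and (3), no scheme has a pre-log above

$$d_{up}=\min\left(\rho(1+a),\ 2+b,\ \rho a^++s+b^+\right).$$

In the new scheme, some relays add a scaled one-bit version of their observation to the AF signal. These bits sum to a lattice point, so their noise can be removed by a modulo operation.

**Theorem 3** *Let $\rho>1$, $b>0$ and $0<\gamma\le\min(s,b/q)$. Then*

$$\liminf_{M\to\infty}\frac{C_s}{\frac12\ln M}\ge\min\left(\rho a^++s+q\gamma,\ 2+b-\gamma\right). \tag{5}$$

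*Proof:* See Appendix B. ■

**Theorem 4** *Let $\rho>1$, $a>-1$ and $b\ge-1$.*

*i) $C_s-R_{CADF}=o(\ln M)$ if and only if $b\le\max(0,\rho a-1)$. In that case the capacity has pre-log $d_{up}$.*

*ii) The capacity also has pre-log $d_{up}$ if $0<b\le q(s-\rho a^+)$. If $\rho\le2$ and $a\le0$, it has pre-log $d_{up}$ for every $b\ge-1$.*

*Proof:* i) If $b\le0$, then $d_{up}\le d_{CADF}$. If $b\le\rho a-1$, then $a\ge0$ and $d_{CADF}=2+b\ge d_{up}$. In the remaining case, $b>0$ and $d_{CADF}=\rho a^++s<2+b$. A small $\gamma$ then makes (5) strictly larger than $d_{CADF}$.

ii) If $0<b\le q(s-\rho a^+)$, take $\gamma=b/q$. Since $\gamma\le2-s-\rho a^+$, the right side of (5) equals $\rho a^++s+b$. If $\rho\le2$, $a\le0$ and $b>qs$, take $\gamma=s$, which gives $\rho s=\rho(1+a)$. ■

## IV. Comparison of the Bounds

Using all cuts, as in [3], does not yield Theorem 1. Let $\rho\ge1$, and choose Gaussian relay inputs with pairwise correlation $1/2$. A cut with $k$ relays on the destination side has value at least

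$$\rho C(kP_s)+C\left(\frac{(M-k)^2P_r}{2(k+1)}\right).$$

This is at least $C(M^2P_rp/8)$ for $k\le M/2$, and at least $\rho C(MP_s/2)$ otherwise. The full cut-set bound therefore has pre-log at least $\min(\rho(1+a),1+s+b)$.

For $b=0$, $a\le0$ and $s\le1/(\rho-1)$, the cut-set pre-log is thus $\rho s$, while the capacity pre-log is $s$. The cut-set bound is too large by the factor $\rho$. The table gives some pre-logs.

| $\rho$ | $P_s$ | $P_r$ | CADF | Capacity | Cut-set bound |
|---|---|---|---|---|---|
| 2 | 1 | $1/M$ | 1 | 1 | 1 |
| 2 | 1 | 1 | 1 | 1 | 2 |
| 2 | 1 | $\sqrt M$ | 1 | 3/2 | 2 |
| 2 | 1 | $M$ | 1 | 2 | 2 |
| 5 | $M^{-3/4}$ | 1 | 1/4 | 1/4 | 5/4 |

## V. Conclusion

With fixed powers, the parallel relay channel delivers at most one array gain per use of the second hop, for every fixed bandwidth ratio. CADF therefore has the optimal scaling. With growing relay power, a lattice layer gains a further $C(P_r)$ in the region of Theorem 4 ii), up to the broadcast cut, and this is optimal to first order.

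Two questions remain open. We have not determined the pre-log at all points outside the regions of Theorem 4. We also do not know the best error term in (3).

# Appendix A

## *Proof of Theorem 1*

By (2), we may assume that $Mp\ge1$ and that $M$ exceeds a large absolute constant. Put $\ell=\ln M$. The constants in $O(\cdot)$ and $\lesssim$ are absolute. Unless stated otherwise, $N$ and $G$, with or without subscripts, are fresh independent standard Gaussian vectors.

### 1) Preliminaries

For a random vector $S\in\mathbb R^n$, define

$$H_\sigma(S|V)=I(S;S+\sigma N|V)=h(S+\sigma N|V)-h(\sigma N),\qquad H=H_1.$$

The following facts also hold conditionally, with matrices that depend on the conditioning variable.

**(F1)** $H_\sigma(S)\le nC\big(E|S|^2/(n\sigma^2)\big)$. Also, $H_\sigma$ does not increase with $\sigma$, under conditioning, or under a linear contraction. If $\sigma\le\sigma'$ and $\Pi$ is an orthogonal projection of rank $n-r$, then

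$$H_\sigma(S)\le H_{\sigma'}(S)+H_\sigma(\Pi S)+r\ln(\sigma'/\sigma). \tag{6}$$

To see (6), raise the noise level to $\sigma'$ on the kernel of $\Pi$. This increases the output entropy. Then bound the information in the two orthogonal components separately. We often use (6) with $\Pi=0$.

**(F2)** For arbitrary $S,S'$, we have $H_{2\sigma}(S+S')\le H_\sigma(S)+H_\sigma(S')$. For independent $S,S'$,

$$H(S+S')-H(S')=I(S;S+S'+N)\in[0,H(S)].$$

By data processing, this increment does not grow if an independent summand is added to $S'$, or if one contraction is applied to both vectors.

**(F3)** On positive definite matrices, $A\mapsto H(A^{1/2}S)$ is concave, with gradient $\frac12E\operatorname{Cov}(S|A^{1/2}S+N)$ [16], [17]. Writing $\operatorname{mmse}(\sigma)=E|S-E[S|S+\sigma N]|^2$, it follows that

$$H_\sigma(S)=\int_\sigma^\infty\operatorname{mmse}(t)\,t^{-3}dt\ge\frac{\operatorname{mmse}(\sigma)}{2\sigma^2}.$$

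Also $E\operatorname{Cov}(S|S+N)\preceq I$.

**(F4)** Let $U=S+\sigma N$. To *resample* $S$ is to draw a conditionally independent copy $S'$ given $U$, and to put $N'=(U-S')/\sigma$. The pairs $(S,N)$ and $(S',N')$ are exchangeable. By the orthogonality principle,

$$E[SN'^T]=E[S'N^T]=\sigma^{-1}E\operatorname{Cov}(S|U).$$

Suppose $E\langle\Gamma,S\rangle\le w$ for every coupling of $S$ with a standard Gaussian $\Gamma$ independent of $V$. Taking $\Gamma=N'$ and using (F3), both conditionally on $V$, gives $H_\sigma(S|V)\le w/\sigma$.

**(F5)** By Talagrand's inequality [12], any pair $(\Gamma,V)$ can be coupled with a standard Gaussian $Z$, independent of $V$, such that

$$E|\Gamma-Z|^2\le2E\,D\big(P_{\Gamma|V}\|\mathcal N(0,I)\big).$$

If $\Gamma\in\mathbb R^r$ is standard Gaussian and $I(\Gamma;V)\le h_0$, the right side is at most $2h_0$. Applying the inequality to $e^{h_0/r}\Gamma$ instead and expanding the square gives a coupling with

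$$E\langle\Gamma,Z\rangle\ge re^{-h_0/r}. \tag{7}$$

Let $\mathcal T_u\phi(z)=E\phi(uz+\sqrt{1-u^2}\,G)$. This operator multiplies the Hermite component of degree $i$ by $u^i$. Put $\nu=\lceil20\ell\rceil$ and $\theta=1/(3\nu)$. The next lemma is Pisier's device [14].

**Lemma 1** *Let $0<t\le1/4$. There are signed measures $\mu,\mu_t$ on $[-\frac12,\frac12]$, of total variation at most $3\nu$ and $3\nu t$, with the following property. If $\phi$ is a square-integrable vector function of a standard Gaussian vector, with linear Hermite component $\phi_1$, then*

$$\Big\|\phi_1-\int\mathcal T_u\phi\,d\mu\Big\|_2\le M^{-10}\|\phi\|_2,\qquad\Big\|\mathcal T_t\phi-E\phi-\int\mathcal T_u\phi\,d\mu_t\Big\|_2\le M^{-10}\|\phi\|_2.$$

*Proof:* For a polynomial $f$ of degree at most $\nu$, Bernstein's inequality gives $|f'(y)|\le3\nu\max_{|u|\le1/2}|f(u)|$ when $|y|\le1/4$. By the Hahn–Banach theorem, the functionals $f'(0)$ and $f(t)-f(0)$ are represented by measures of the stated sizes. The errors vanish on Hermite components of degree at most $\nu$. On each higher component, the error multiplier is at most $(3\nu+1)2^{-\nu}\le M^{-10}$. ■

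**Lemma 2** *Let $\zeta$ be symmetric given $V$, and let it be coupled with a standard Gaussian $G$ independent of $V$. Then $(\zeta,V)$ can be coupled with a standard Gaussian $Z$, independent of $V$, such that $I(Z;\zeta|V)\le I(G;\zeta|V)$ and*

$$E[\zeta|Z]=\theta\,E[\zeta G^T]\,Z+e(Z),\qquad\|e\|_2\le M^{-10}\|\zeta\|_2.$$

*Proof:* Since $\theta\mu$ has total variation at most one, there is a random pair $(u,\varepsilon)\in[-\frac12,\frac12]\times\{\pm1\}$ with $E[\varepsilon f(u)]=\theta\int f\,d\mu$ for all $f$. Any unused probability is given a fair sign.

Take $(u,\varepsilon)$, $Z$ and $V$ independent. Set $G=uZ+\sqrt{1-u^2}N$, draw $\tilde\zeta$ from the original law given $(G,V)$, and put $\zeta=\varepsilon\tilde\zeta$. By symmetry, $(\zeta,V)$ has the correct law. Moreover,

$$I(Z;\zeta|V)\le I(Z;\tilde\zeta|V,u,\varepsilon)\le I(G;\tilde\zeta|V).$$

Now apply Lemma 1 to $\phi(G)=E[\tilde\zeta|G]$. ■

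### 2) The entropy of a sum

**Lemma 3** *Let $1\le k,J\le M$, and let $(\eta_i,V_i)$, $i\le J$, be independent copies of $(\eta,V)$, where $\eta\in\mathbb R^n$ is square integrable. Suppose that $H(\eta|V)\le n\ell^2/k$, and that $\Sigma=E\operatorname{Cov}(\eta|\eta+N,V)$ has $r$ eigenvalues that are at least $1/(4k)$. Then*

$$H(\eta_1+\dots+\eta_J\,|\,V_1,\dots,V_J)\ge\frac r2\ln\frac Jk-O(n\ln\ell).$$

*Proof:* We may assume $r\ge n/\ell$ and $J\ge k\ell$, since otherwise the claim is trivial. We call the conditioning variables *labels*.

*Step 1: Centering and symmetrization.* Observing $\eta+N$ is equivalent to observing both $\eta+\sqrt2N_1$ and $\eta+\sqrt2N_2$. Let $V^\circ=(V,\eta+\sqrt2N_1)$ and $\eta^\circ=\eta-E[\eta|V^\circ]$. By (F3), $E|\eta^\circ|^2\le4n\ell^2/k$.

Given $V^\circ$, resample $\eta^\circ$ from $U=\eta^\circ+\sqrt2N_2$ to obtain $\eta'$. Then

$$I(N_2;\eta'|V^\circ)\le I(U;\eta'|V^\circ)\le n\ell^2/k.$$

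Let $\zeta=\eta'-\eta''$, where $\eta''$ is a further copy, independent of everything else given $V^\circ$. Then $\zeta$ is symmetric given $V^\circ$, and $E|\zeta|^2\le8n\ell^2/k$. By (F4), $E[\zeta N_2^T]=\Sigma/\sqrt2$. Lemma 2 gives a coupling with

$$E[\zeta|Z]=\frac{\theta}{\sqrt2}\Sigma Z+e(Z),\qquad I(Z;\zeta,V^\circ)\le n\ell^2/k. \tag{8}$$

*Step 2: Coupling a block to one Gaussian vector.* Let $k_0=\lceil k/\ell^4\rceil\le k$, and let $\Gamma\in\mathbb R^n$ be standard Gaussian. We generate $(\zeta_i,V_i^\circ)$ for $i\le k_0$ in order. Write $\mathcal P_i$ for the pairs preceding the $i$th.

By (F5), choose a standard Gaussian $Z_i$, independent of $\mathcal P_i$, with $E|\Gamma-Z_i|^2\le2I(\Gamma;\mathcal P_i)$. Draw $(\zeta_i,V_i^\circ)$ given $Z_i$ according to (8). The pairs are then i.i.d., and $\Gamma$ is independent of all the labels. By the chain rule,

$$I(\Gamma;\mathcal P_i)\le(k_0-1)n\ell^2/k\le n/\ell^2.$$

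Hence, by Bessel's inequality, $\bar\zeta=\sum_{i\le k_0}\zeta_i$ satisfies

$$E[\bar\zeta\,\Gamma^T]=\frac{k_0\theta}{\sqrt2}\Sigma(I+E_1)+E_2,\qquad\|E_1\|_F^2\le\frac{2n}{\ell^2},\quad\|E_2\|_F^2\le nM^{-16}.$$

At most $8n/\ell^2$ singular values of $E_1$ exceed $1/2$, and at most $n/\ell^2$ of those of $E_2$ exceed $\ell^{-6}$. Also $k_0\theta/(8\sqrt2k)\ge2\ell^{-6}$. Therefore $E[\bar\zeta\,\Gamma^T]$ has $r_1=\lceil r-9n/\ell^2\rceil\ge n/(2\ell)$ singular values that are at least $\ell^{-6}$.

Let $\chi\in\mathbb R^{r_1}$ hold the coordinates of $\bar\zeta$ along the corresponding left singular vectors. It is symmetric given its labels, and $E|\chi|^2\le8n\ell^2$. Shrink the matching coordinates of $\Gamma$ and add independent noise. This gives a standard Gaussian $G'$, independent of the labels, with $E[\chi G'^T]=\ell^{-6}I$. A second use of Lemma 2 gives a coupling with

$$E[\chi|Z]=2\sigma Z+e(Z),\qquad\sigma=\theta\ell^{-6}/2,\qquad\|e\|_2\le\sqrt nM^{-9}. \tag{9}$$

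*Step 3: Reusing one Gaussian vector.* Let $L=\lfloor J/(k_0\ell)\rfloor$. Let $T_i$ be a sum of $i$ independent copies of $\chi$, with labels $\mathcal V_i$, and put $h_0=H_\sigma(T_L|\mathcal V_L)$.

Starting from $T_0=0$, we couple $(T_i,\mathcal V_i)$ inductively with a standard Gaussian $\Gamma\in\mathbb R^{r_1}$ that is independent of $\mathcal V_i$. Given the coupling at stage $i$, resample $T_i$ from $T_i+\sigma N$, conditionally on $\mathcal V_i$, to obtain $(T',N')$. By data processing and (F2),

$$I(\Gamma;T',\mathcal V_i)\le H_\sigma(T_i|\mathcal V_i)\le h_0.$$

Let $w$ be the supremum of $E\langle\Gamma,Z\rangle$ over couplings in which $Z$ is standard Gaussian and independent of $(T',\mathcal V_i)$. By (7), $w\ge r_1e^{-h_0/r_1}$. The vector $N'$ is one such $Z$, so

$$E\langle\Gamma,T_i-T'\rangle=\sigma E\langle\Gamma,N'\rangle\le\sigma w.$$

Choose such a $Z$ with $E\langle\Gamma,Z\rangle\ge3w/4$. Draw a new $\chi$ and its labels given $Z$ according to (9), and set $T_{i+1}=T'+\chi$. The new summand is independent of $(T',\mathcal V_i)$, so $(T_{i+1},\mathcal V_{i+1})$ has the correct law. The labels remain independent of $\Gamma$. Moreover,

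$$E\langle\Gamma,T_{i+1}\rangle-E\langle\Gamma,T_i\rangle\ge-\sigma w+\tfrac32\sigma w-nM^{-9}\ge\tfrac12\sigma r_1e^{-h_0/r_1}-nM^{-9}.$$

On the other hand, $E\langle\Gamma,T_L\rangle\le3n\ell\sqrt L$ by the Cauchy–Schwarz inequality. Summing over the $L$ stages gives $\sigma r_1e^{-h_0/r_1}\le8n\ell/\sqrt L$. Therefore

$$h_0\ge\frac{r_1}2\ln L-O(n\ln\ell)\ge\frac r2\ln\frac Jk-O(n\ln\ell). \tag{10}$$

By (F1), the same lower bound holds for $H$ of a sum of $k_0L$ copies of $\zeta$, given the labels.

*Step 4: Removing the symmetrization.* Let $F(i)$ be $H$ of a sum of $i$ copies of $\eta^\circ$, given their labels. By (F2), $F$ is concave, and $F(0)=0$.

Given the labels, the sum of $k_0L$ copies of $\zeta$ is $R_1-R_2$, with $R_1,R_2$ i.i.d. Let $R_3$ be a sum of $J-k_0L$ further copies of $\eta^\circ$. For independent vectors, the Ruzsa inequality [15] states that

$$h(A-A')\le h(A-B)+h(B-A')-h(B).$$

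Apply it to $A=R_1$, $A'=R_2$ and $B=-R_3$, each with added Gaussian noise of variance $1/2$. This gives

$$H(R_1-R_2|\text{labels})\le2F(J)-F(J-k_0L)+O(n)\le(1+1/\ell)F(J)+O(n).$$

Since $r\ln J\le n\ell$, the bound (10) also holds for $F(J)$. Replacing the labels $V_i^\circ$ by $V_i$ can only increase $H$. ■

### 3) Noisy observations of the source

**Lemma 4** *Let $1/\tau\ge2$ be an integer, and let $X$ have finite support. Write $V=X+\sqrt\tau Z'$ and $Y=V+\sqrt{1-\tau}Z''$, with $Z',Z''$ independent standard Gaussian vectors, and let $W_0=X+\sqrt\tau G$. Let $U$ be the output of a channel with input $Y$ and bounded transition density. Then*

*a) $(1-\tau)I(Y;U|X)\le I(Y;U|V)$;*

*b) $I(X;U|W_0)\le2\tau I(Y;U|X)$.*

*c) If $e_1,\dots,e_M$ are outputs of independent channels with inputs $Y_1,\dots,Y_M$, then some function $\hat e$ satisfies*

$$E\Big|\sum_me_m-\hat e(W_0)\Big|^2\le(M+\tau M^2)\operatorname{avg}E|e_m|^2.$$

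*Proof:* a) Write $Y-X$ as a sum of $1/\tau$ i.i.d. Gaussian vectors. Information about independent variables is superadditive, so $I(V;U|X)\le\tau I(Y;U|X)$. Now use $I(Y;U|X)=I(V;U|X)+I(Y;U|V)$.

b) Define the reference density $\tilde f(u|w)=Ef(u|Y=w+\sqrt{1-\tau}N)$. Fix $x$ and $u$, and let $\phi(z)=f(u|Y=x+z)$. Then $E\phi=f(u|x)$ and $\tilde f(u|x+\sqrt\tau G)=\mathcal T_{\sqrt\tau}\phi(G)$. Borell's inequality [11] gives

$$E\ln\mathcal T_{\sqrt\tau}\phi\ge\frac1{1-\tau}\ln E\phi^{1-\tau}.$$

Let $\lambda$ be the law of $Y-x$ given $X=x$ and $U=u$. Its density with respect to the standard Gaussian is $\phi/E\phi$. By Jensen's inequality under $\lambda$, the right side above is at least

$$\ln f(u|x)-\frac\tau{1-\tau}D\big(\lambda\|\mathcal N(0,I)\big).$$

Since $G$ is independent of $(X,U)$, averaging gives

$$I(X;U|W_0)\le E\ln\frac{f(U|X)}{\tilde f(U|W_0)}\le\frac\tau{1-\tau}I(Y;U|X).$$

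c) Fix $x$, and let $\psi(z)=\sum_mE[e_m|Y_m=x+z]$. Then $\mathcal T_{\sqrt\tau}\psi(G)$ is a function $\hat e(W_0)$ whose definition does not involve $x$. It has the same conditional mean as $\sum_me_m$, and its conditional variance is at most $\tau\|\psi\|_2^2$. The conditional variance of $\sum_me_m$ is at most $\sum_mE[|e_m|^2|X=x]$. Add the two bounds and average over $x$. ■

### 4) Selecting a subspace at each scale

Fix a code. We may assume that the relay functions are bounded, since truncation changes the error probability arbitrarily little. Put

$$\xi_m=X_m/\sqrt{1+P_r},\qquad S=\sum_m\xi_m,\qquad\sigma_0=(1+P_r)^{-1/2}.$$

Then $E|\xi_m|^2\le n$, and the destination observes $S+\sigma_0N$. Set

$$K=\left\lceil e^{\sqrt{\ell\ln\ell}}\right\rceil,\qquad\tau=1/\lceil\ell^4/p\rceil,\qquad\mathcal J=\{1,K,K^2,\dots\}\cap[1,M/K^2].$$

A *genie* is a pair $(W,O)$ of the following form:

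- $W$ is a finite list of observations of $X$ in independent Gaussian noises of fixed variances.
- $O=(O_1,\dots,O_M)$, where $O_m$ is a finite list of vectors $B\xi_m+N$. The matrices $B$ are functions of $W$, and all the noises are independent.

Given $(X,W)$, the pairs $(Y_m,O_m)$ are independent. The *load* of the genie is $R=\operatorname{avg}I(Y_m;O_m|X,W)$. The genie is *light* if $\tau R\le n/M$.

Let $\pi$ be a uniformly random ordering of the relays, and let $S_j$ be the sum of the first $j$ vectors $\xi_m$ in that order. Define

$$g(j)=H(S_j|X,W,O,\pi).$$

This function is nondecreasing. Neither $g$ nor $R$ changes when observations are appended to $W$.

**Lemma 5** *Let $(W,O)$ be light and $j\in\mathcal J$. After appending $O(\ell^2)$ observations of variance $\tau\ell^{-6}$ to $W$, there is a matrix $0\prec A\preceq I$, a function of $W$, with the following properties. Let $U_m=A^{1/2}\xi_m+N_m$, and let $r$ be the number of eigenvalues of $A$ that are at most $1/4$. Then*

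$$\iota\triangleq\operatorname{avg}I(Y_m;U_m|X,W,O_m)\le4n/j, \tag{11}$$

$$g(Kj)-g(j)\ge\tfrac12E[r]\ln K-O(n\ln\ell). \tag{12}$$

*Proof:* Put $k=\ell j\le M$. Let $m$ be a uniform relay index, and let $V$ be the intermediate observation of Lemma 4 for that relay. Let $W^i$ consist of $W$ and the first $i$ new observations.

*Step 1: Choice of $A$.* For a positive definite function $A$ of $W^i$, define

$$\Psi(A)=2kH(A^{1/2}\xi_m|m,V,O_m,W^i)+E[\operatorname{tr}A-\ln\det A-n].$$

Both terms are nonnegative, and the value is unchanged if $i$ is increased. Let $\Sigma_A(v)$ be the mean conditional covariance of $\xi_m$ given $(m,O_m,A^{1/2}\xi_m+N)$, when $V=v$. It depends only on $(v,A,W)$. Define

$$A_0=I/k,\qquad A_{i+1}=\big(I+kE[\Sigma_{A_i}(V)|W^{i+1}]\big)^{-1},\qquad D_i=A_i^{1/2}A_{i+1}^{-1}A_i^{1/2}.$$

By (F1), $\Psi(A_0)\le2n\ell$. The tangent bound from (F3) gives

$$\Psi(A_i)-\Psi(A_{i+1})\ge E[\operatorname{tr}D_i-\ln\det D_i-n]\ge0.$$

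For some $i\le\ell^2$, this decrease is at most $2n/\ell$. Fix that $i$, and write $A=A_i$ and $D=D_i$. Then the expected number of eigenvalues of $D$ below $3/4$ is $O(n/\ell)$. Since $\Psi(A)\le2n\ell$,

$$H(A^{1/2}\xi_m|m,V,O_m,W^i)\le n\ell/k=n/j. \tag{13}$$

Apply Lemma 4 a) to the pair $(U_m,O_m)$. It gives $(1-\tau)(R+\iota)\le R+n/j$, and (11) follows.

*Step 2: The choice works for most codewords.* Let $\Theta(v)=A^{1/2}\Sigma_A(v)A^{1/2}$. By (F3) and (13), $0\preceq\Theta\preceq I$ and $E\operatorname{tr}\Theta(V)\le2n\ell/k$. Put

$$\Theta_X=E[\Theta(V)|X,W^i],\qquad\hat\Theta=E[\Theta_X|W^{i+1}].$$

Then $D=A+k\hat\Theta$.

Fix $W^i$ and $X=x$, and let $\phi(z)=\Theta(x+\sqrt\tau z)$, so that $E\phi=\Theta_X$. The next observation is $x+t\sqrt\tau G$, with $t=\ell^{-3}$. Hence $\mathcal T_t\phi(G)$ is a function $\tilde\Theta$ of $W^{i+1}$ alone. Each $\mathcal T_u$ contracts the mean nuclear norm, so Lemma 1 gives

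$$E\|\tilde\Theta-\Theta_X\|_*\le3\nu t\,E\operatorname{tr}\Theta(V)+nM^{-10}\lesssim\frac n{k\ell}.$$

By Jensen's inequality, $E\|\hat\Theta-\Theta_X\|_*$ is at most twice this.

Intersect the three spectral subspaces on which $A\preceq\frac14I$, $D\succeq\frac34I$ and $k(\hat\Theta-\Theta_X)\preceq\frac14I$. On the intersection, $k\Theta_X\succeq\frac14I$ as a quadratic form. The third subspace has codimension at most $4k\|\hat\Theta-\Theta_X\|_*$. Hence the expected number of eigenvalues of $\Theta_X$ that are at least $1/(4k)$ is at least $E[r]-O(n/\ell)$.

*Step 3: Growth.* Put $J=Kj$. Conditionally on $(X,W^i)$, apply Lemma 3 to $\eta=A^{1/2}\xi_m$, with label $(m,V,O_m)$. Its matrix $\Sigma$ is $\Theta_X$. By (13) and Markov's inequality, the information hypothesis fails with probability at most $1/\ell$, which costs $O(n)$. Thus, for $J$ relays sampled with replacement and given independent noises, the expected conditional $H$ of the sum is at least

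$$\tfrac12E[r]\ln K-O(n\ln\ell). \tag{14}$$

Dropping $V$ from the labels preserves this bound.

Let $g_A(j)=H(A^{1/2}S_j|X,W^i,O,\pi)$. The distinct sampled relays form a uniformly random set of size at most $J$. By (F2), the repeated samples contribute at most $J^2\iota/M\le4n$. So $g_A(J)+4n$ is at least (14). Also $g_A(j)\le j\iota\le4n$. Since $A^{1/2}$ is a contraction, (F2) gives $g(J)-g(j)\ge g_A(J)-g_A(j)$. This proves (12). ■

### 5) Construction of the genie

Start with the empty genie, and perform $\lceil\ell^2\rceil$ rounds. In each round:

1. Apply Lemma 5 for every $j\in\mathcal J$.
2. Append one more observation of variance $\tau$, and call the resulting list $W^+$.
3. Form $O^+$ by appending to each $O_m$ the vectors $U_m$ of all scales $j>Mp$.

The next round starts from $(W^+,O^+)$. By (11), a round raises the load by at most $4n\ell/(Mp)$. Since $\tau\le p/\ell^4$, all these genies are light.

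In every round and at every scale, Lemma 4 b) and (11) give

$$\operatorname{avg}I(X;U_m,O_m|W^+)\le2\tau(R+\iota)\lesssim\frac nM+\frac{pn}j. \tag{15}$$

Similarly, by conditional independence,

$$I(X;O|W^+)\le\sum_mI(X;O_m|W^+)\le2\tau MR\le2n. \tag{16}$$

Adding (11) and (15) gives $\operatorname{avg}H(A^{1/2}\xi_m|O_m,W^+)\lesssim n/j$. Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues above $1/4$. Since $|\Pi y|\le2|A^{1/2}y|$, (F3) gives

$$\operatorname{avg}E\big|\Pi(\xi_m-E[\xi_m|U_m,O_m,W^+])\big|^2\lesssim n/j. \tag{17}$$

We now select a round in which the new information changes little. Let

$$\Omega(W,O)=\operatorname{avg}E[\operatorname{Cov}(\xi_m|O_m,W)\,|\,W].$$

The quantity $E\ln\det(I+M\Omega)$ lies in $[0,n\ln(1+M)]$. By the law of total covariance and concavity, it does not increase when $W$ or $O$ is enlarged. Hence, in some round, $\Omega=\Omega(W^+,O)$ and $\Omega^+=\Omega(W^+,O^+)\preceq\Omega$ satisfy

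$$E\ln\frac{\det(I+M\Omega)}{\det(I+M\Omega^+)}\le\frac{2n}\ell.$$

Fix this round. Counting generalized eigenvalues above 2 gives a subspace $\mathcal E$, a function of $W^+$, of expected codimension $O(n/\ell)$, on which

$$\Omega\preceq2\Omega^++I/M \tag{18}$$

as quadratic forms. Append a final observation of variance $\tau$ to $W^+$, obtaining $W^*$. The destination will be given $(W^*,O)$.

### 6) Completion of the proof

Let $\sigma_j=M\sqrt{p/j}$ for $j\in\mathcal J$. We claim that each scale has a projection $\Pi_j$, a function of $W^+$, of expected codimension at most $E[r]+O(n/\ell)$, such that

$$H_{\sigma_j}(\Pi_jS|W^*,O)\lesssim n. \tag{19}$$

We will write $\Pi_j\xi_m=a_m+e_m$, with $\operatorname{avg}E|e_m|^2\lesssim n/j$. Since $M+\tau M^2\le2pM^2$, Lemma 4 c) and (F1) then give $H_{\sigma_j}(\sum_me_m|W^*)\lesssim n$. By (F1) and (F2), it remains to bound $H_{\sigma_j}(\sum_ma_m|W^*,O)$.

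*Case 1: $j>Mp$.* Let $\Pi_j$ project onto the intersection of $\mathcal E$ with the range of $\Pi$, and let $a_m=\Pi_jE[\xi_m|O_m,W^+]$. Since $O_m^+$ contains $U_m$, (17) and (18) give the required bound on $e_m$. The sum of the $a_m$ is a function of $(W^*,O)$, so it contributes nothing.

*Case 2: $j\le Mp$.* Let $\Pi_j=\Pi$ and $a_m=\Pi E[\xi_m|U_m,O_m,W^+]$. The bound on $e_m$ is (17). We bound the sum of the $a_m$ by (F4).

Let $\Gamma$ be any standard Gaussian vector that is coupled with these variables and independent of $W^+$. Put $\bar a_m=E[a_m|X,W^+]$. By conditional independence,

$$E\Big\langle\Gamma,\sum_m(a_m-\bar a_m)\Big\rangle\le n\sqrt M\le n\sigma_j.$$

The term $E\langle\Gamma,\bar a_m\rangle$ depends only on the law of $(\Gamma,X,W^+)$. To evaluate it, we may therefore take $\Gamma$ independent of $(U_m,O_m)$ given $(X,W^+)$. Then

$$E\langle\Gamma,\bar a_m\rangle=E\big\langle E[\Gamma|U_m,O_m,W^+],a_m\big\rangle\le\sqrt{2n\,I(X;U_m,O_m|W^+)}.$$

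Here we used $E|a_m|^2\le n$, and the fact that a law with mean $y$ has divergence at least $|y|^2/2$ from the standard Gaussian. Since $1/M\le p/j$, (15) shows that these terms sum to $O(n\sigma_j)$. By (F4), $H_{\sigma_j}(\sum_ma_m|W^+)\lesssim n$. This proves (19).

Combining (6), (12) and (19) gives, for every $j\in\mathcal J$,

$$H_{\sigma_j}(S|W^*,O)-H_{\sqrt K\sigma_j}(S|W^*,O)\le g(Kj)-g(j)+O(n\ln\ell).$$

Both sides telescope over the $O(\ell/\ln K)$ scales. The initial term $H_{\sqrt K\sigma_1}(S|W^*,O)$ is $O(n)$, by Lemma 4 c) with $e_m=\xi_m$. At the last scale, $1\le\sigma_j^2\le MpK^3$. One more use of (6), with $\Pi=0$, gives

$$H_{\sigma_0}(S|W^*,O)\le g(M)+\frac n2\ln\big(Mp(1+P_r)\big)+O\big(n\sqrt{\ell\ln\ell}\big).$$

Since $\sigma_0\le1$, we also have $H_{\sigma_0}(S|X,W^*,O)\ge g(M)$. Subtracting gives

$$I(X;Y_{MAC}|W^*,O)\le n\left(C(Mp)+C(P_r)+O\big(\sqrt{\ell\ln\ell}\big)\right). \tag{20}$$

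The list $W^*$ has $O(\ell^5)$ observations, each of variance at least $\tau\ell^{-6}$. Since $P_s/p\le1+P_s$,

$$I(X;W^*)\le\rho nC\big(O(\ell^{15})P_s/p\big)\le\rho n\big(C(P_s)+O(\ln\ell)\big).$$

By (16), $I(X;O|W^*)\le I(X;O|W^+)\le2n$. Adding these two bounds to (20) bounds $I(X;Y_{MAC})$. Fano's inequality now gives (3). ■

# Appendix B

## *Proof of Theorem 3*

By continuity, it suffices to prove (5) with $q$ replaced by any smaller positive rational number $t'/t$. We keep the name $q$, so that $t'<t$, $t+t'<\rho t$ and $q\gamma<b$. Fix a small $\epsilon>0$. Constants may depend on these choices, and $O_P$ denotes a bound in probability as $M\to\infty$. Put

$$\kappa=M^\gamma\le Mp,\qquad Q=\lceil\kappa/p\rceil\le M,\qquad\Lambda=\kappa^{(1-q)/2},\qquad\Delta=\sqrt{Mp}/\Lambda.$$

*Codebook Construction:*

A symbol is a pair $(u,v)\in[0,1)^t\times[0,1)^{t'}$. Each coordinate of $u$ lies on a uniform grid with $\lfloor(Mp)^{1/2-\epsilon}\rfloor$ points. Each coordinate of $v$ lies on a uniform grid with $V=\lfloor\kappa^{1/2-\epsilon}\rfloor$ points.

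We need a matrix $B\in[0,1]^{t\times t'}$ for which the points $\Lambda Bv$ are separated modulo $\mathbb Z^t$ by $\delta=\kappa^{-q(1-\epsilon)/2}$ in the maximum norm. Draw the entries of $B$ independently and uniformly. For an integer vector $z\ne0$, each coordinate of $\Lambda Bz/V$ is within $\delta$ of an integer with probability at most

$$2\delta\left(1+\frac{2V}{\Lambda|z|_\infty}\right).$$

The coordinates are independent. By the union bound, separation fails with probability at most a constant times

$$V^{t'}\delta^t+(\delta V/\Lambda)^t\sum_{z\in\mathbb Z^{t'}\setminus\{0\}}|z|_\infty^{-t}.$$

The first term is at most $\kappa^{-qt\epsilon/2}$. The series converges because $t'<t$, and $\delta V/\Lambda\le\kappa^{-\epsilon/2}$. Hence a suitable $B$ exists for large $M$.

*Encoding:*

The source sends $\sqrt p\,u$ and $\sqrt p\,v$. Relay $m$ observes noisy versions $y_m$ and $y_m'$, and sends $(y_m+By_m')/\sqrt M$ in $t$ uses of the second hop.

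In addition, $Q$ active relays add $\Delta$ in each coordinate where $y_m$ is positive. The active set rotates from symbol to symbol. The average power of each relay is therefore

$$O(1/M+\Delta^2Q/M)=O(\kappa^q)=o(P_r).$$

*Decoding:*

After dividing by $\Delta$, the destination has

$$y=T+\Lambda(u+Bv)+O_P(1/\Delta).$$

Here $T_i$ is binomial with parameters $Q$ and $\Phi(\sqrt p\,u_i)$, and $\Phi$ is the standard normal distribution function. Decoding has three steps.

1. Since $\Lambda\le\sqrt Q$, we have $y_i/Q=\Phi(\sqrt p\,u_i)+O_P(Q^{-1/2})$. Inverting $\Phi$ gives an estimate $\hat u=u+O_P(\kappa^{-1/2})$.
2. Since $1/\Delta\le\kappa^{-q/2}$, we have $y-\Lambda\hat u=\Lambda Bv+O_P(\kappa^{-q/2})$ modulo $\mathbb Z^t$. The error is $o_P(\delta)$, so this determines $v$.
3. Subtracting $\Lambda Bv$ leaves $\Lambda(u-\hat u)+O_P(1/\Delta)$ modulo $\mathbb Z^t$. This vector tends to zero in probability, so it is recovered without ambiguity. It gives $u$ within $O_P((Mp)^{-1/2})$, which determines $u$.

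The symbol error probability tends to zero. By Fano's inequality and an outer code, this layer achieves the pre-log $(1-2\epsilon)(s+q\gamma)$. This proves (5) for $a\le0$.

*The DF layer:*

If $a>0$, then $p=s=1$. The source superimposes a Gaussian codeword of power $P_s-1$ on all its dimensions. Each relay decodes this codeword, treating the first layer as noise, and subtracts it. This is possible at any pre-log below $\rho a$.

All relays re-encode the DF message with one common Gaussian codeword of power $P_r/2$. The destination decodes it first. The remaining signal has power $O(\Delta^2Q^2+M)=O(M\kappa^{1+q})$, so this is possible at any pre-log below $1+b-(1+q)\gamma$.

Adding the rates of the two layers and letting $\epsilon\to0$ gives (5). ■
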